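# A Two-stage Descent Method Accelerated by Step-sizes Alone for Monotone Variational Inequalities on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone, $L$-Lipschitz variational inequality on a compact convex set of diameter $D$. We show that a two-stage projection method, with a long first step and a short second step, reduces the gap of its last iterate to $4LD^2/(k+1)$ in $k$ iterations. This order is optimal. Each iteration uses two function values, the step-sizes are positive scalars fixed in advance, and there is no anchor, momentum or auxiliary sequence. Under the same assumptions we obtain a time-invariant descent rule and a parameter-free rule with the same order, as well as non-Euclidean versions. We also prove that on the whole space, where the scheme reduces to the extragradient method, no predictor steps can improve the exponent $1/2$ if the corrector steps are bounded.

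**AMS Subject Classification:** 90C33, 90C25, 65K15

## 1 Introduction

Let $\Omega\subset R^n$ be nonempty, closed and convex, and let $F:\Omega\to R^n$ be monotone. The variational inequality VI$(F,\Omega)$ asks for $u^*\in\Omega$ with

$$(u-u^*)^\top F(u^*)\ge 0\qquad\forall u\in\Omega. \tag{1}$$

For compact $\Omega$, the violation of (1) at a point $u\in\Omega$ is the gap

$$g(u)=\max_{v\in\Omega}F(u)^\top(u-v). \tag{2}$$

In traffic assignment, $g$ is the total excess travel cost. Feasible sets of the form $S=\{x\in X\mid Ax=b\}$ are usually treated by a multiplier $y$, which replaces the original mapping $f$ by

$$F(u)=\begin{pmatrix}f(x)-A^\top y\\ Ax-b\end{pmatrix},\qquad u=\begin{pmatrix}x\\y\end{pmatrix}. \tag{3}$$

For this problem Sun and Liu [1] studied iterations with two stages,

$$\tilde u^k=P_\Omega[u^k-\rho_kd^k],\qquad u^{k+1}=P_\Omega[u^k-\lambda_k(u^k-\tilde u^k)],$$

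where $d^k$ is computed from function values. They chose $\rho_k$ and $\lambda_k$ by maximizing a guaranteed decrease of the distance to the solutions, and proved convergence without a rate. This raises the question of how fast a two-stage method can be when its step-sizes are chosen well.

Suppose that $F$ is $L$-Lipschitz. The extragradient method [2] and the projection and contraction methods have the rate $O(1/k)$ for averages of their iterates, in a weaker gap than (2) [3,4]. The last iterate of the extragradient method with a constant step has the exact order $k^{-1/2}$ [5,6]. In high dimension no deterministic method with $k$ function values can beat the order $LD^2/k$ [3,7]. Methods that reach or approach this order for the last iterate add a pull towards a fixed anchor [8,9,10] or a momentum term [11].

In convex minimization, step-sizes alone give a partial acceleration [12]. They also accelerate unconstrained bilinear games [13,14]. To our knowledge, no scalar step-size rule was known to improve the exponent $1/2$ for general nonlinear monotone mappings.

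We show that on a compact set the second stage makes full acceleration possible. Use two stages in both the prediction and the correction:

$$\begin{aligned}\bar u^k&=u^k-\lambda_k\big(u^k-P_\Omega[u^k-\rho_kF(u^k)]\big),\\ u^{k+1}&=u^k-\lambda_k\Big(u^k-P_\Omega\Big[u^k-\frac{\rho_{k+1}}{1-\lambda_k}F(\bar u^k)\Big]\Big),\end{aligned}\qquad \rho_k=\frac{k+1}{2L},\quad\lambda_k=\frac2{k+3}. \tag{4}$$

After one initial projection step, $g(u^k)\le4LD^2/(k+1)$ for every $k$ (Theorem 3.1). The same analysis gives three further results.

- On the simplex, with $L$ measured from $\ell_1$ to $\ell_\infty$, the last iterate has gap $O(L\ln n/k)$ (Corollary 3.2). This order was known for games with linear utilities [15,16]. For nonlinear $F$, the usual regularization argument loses a factor $\ln k$.
- There is a fixed map, using two function values, that decreases a merit function equivalent to $g$ at every step and has the optimal rate. It also tracks a changing problem without restarts (Theorem 3.2).
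- A line search needs neither $L$ nor $D$, keeps the order $1/k$, and converges linearly if $F$ is strongly monotone (Theorem 3.3).

Several ingredients are classical. The regularized gap function and its descent direction are due to Fukushima [17]. Zhu and Marcotte [18] weaken the regularization when descent fails. The decay of the gap along best response dynamics is proved in [19], and generalized Frank–Wolfe steps give a last-iterate exponent $1/2$ [20]. Keeping an inequality invariant while the smoothing is reduced is the idea of Nesterov's excessive gap technique [15], which uses bilinear coupling and fixed prox-centers. The new step is Lemma 3.1, which holds for every monotone mapping and lets the center move with the iterate.

Unlike [1], we need Lipschitz continuity and compactness, and we do not prove that the whole sequence converges to a single solution. Unlike the anchored methods, we bound the gap rather than the residual.

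Section 2 collects the tools. Section 3 presents the algorithms and their rates. Section 4 gives examples which show the role of the long steps and of the boundary of $\Omega$.

## 2 Preliminaries

In Sections 2 and 3, $\Omega$ is compact, convex and not a single point. The proofs are no longer in a general norm, so we fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We also fix a differentiable function $\psi$ on $R^n$ that is $1$-strongly convex in this norm and satisfies $\psi(tv)=t^2\psi(v)$ for all real $t$. Then $\nabla\psi(tv)=t\nabla\psi(v)$ and $\psi(v)\ge\frac12\|v\|^2$.

For $u\in\Omega$ and $G\in R^n$ put

$$\phi_{u,G}(v)=G^\top(u-v)-\psi(v-u),\qquad \Pi_u(G)=\operatorname*{argmax}_{v\in\Omega}\phi_{u,G}(v),$$

and let $D^2=2\max_{u,v\in\Omega}\psi(v-u)$. Thus $\|u-v\|\le D$ on $\Omega$.

The main case is the Euclidean one, $\psi=\frac12\|\cdot\|_2^2$. There $\Pi_u(G)=P_\Omega[u-G]$ is the orthogonal projection and $D$ is the diameter of $\Omega$.

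**Lemma 2.1.** Let $z=\Pi_u(G)$ and $0\le\lambda<1$. Then

$$\phi_{u,G}(v)\le\phi_{u,G}(z)-\tfrac12\|v-z\|^2\qquad\forall v\in\Omega, \tag{5}$$

$$z=\Pi_{u'}\big((1-\lambda)G\big),\qquad\text{where }u'=u-\lambda(u-z). \tag{6}$$

*Proof.* Inequality (5) follows from strong concavity. The point $z$ is characterized by $(G+\nabla\psi(z-u))^\top(v-z)\ge0$ for all $v\in\Omega$. Multiplying by $1-\lambda$ and using $z-u'=(1-\lambda)(z-u)$ gives (6). $\square$

For $\rho>0$ define

$$E(u,\rho)=\max_{v\in\Omega}\phi_{u,\rho F(u)}(v).$$

In the Euclidean case, $E(u,\rho)/\rho$ is the regularized gap function of [17].

**Lemma 2.2.** For $u\in\Omega$, $\rho>0$ and $t\ge1$,

$$0\le E(u,\rho)\le\rho g(u)\le E(u,\rho)+\tfrac12D^2, \tag{7}$$

$$E(u,t\rho)\le t^2E(u,\rho),\qquad E(u,\rho)\le\tfrac12\rho^2\|F(u)\|_*^2. \tag{8}$$

If $E(u,\rho)\le4D^2$, then

$$g(u)\le\tfrac94D\sqrt{E(u,\rho)}\big/\rho. \tag{9}$$

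*Proof.* We get (7) from $\phi_{u,G}(u)=0$ and $0\le\psi(v-u)\le D^2/2$. We get (8) from $\phi_{u,tG}(v)=t^2\phi_{u,G}(u+(v-u)/t)$ and $\psi\ge\frac12\|\cdot\|^2$. Together they give $t\rho g(u)\le t^2E(u,\rho)+D^2/2$. For (9), take $t=2D/\sqrt{E(u,\rho)}$, or let $t\to\infty$ if $E(u,\rho)=0$. $\square$

In particular, $E(u,\rho)=0$ exactly when $u$ is a solution.

**Definition 2.1.** The mapping $F$ is monotone with modulus $\mu\ge0$ if

$$(u-v)^\top(F(u)-F(v))\ge2\mu\,\psi(u-v)\qquad\forall u,v\in\Omega.$$

It is $L$-Lipschitz if $\|F(u)-F(v)\|_*\le L\|u-v\|$ on $\Omega$.

We assume both properties, with $L>0$. The value $\mu=0$, which is ordinary monotonicity, is allowed everywhere except in Theorem 3.3(b).

## 3 Main results

Given $u\in\Omega$ and parameters $\rho,\rho^+>0$ and $\lambda\in(0,1)$, one step consists of

$$\begin{aligned}z&=\Pi_u\big(\rho F(u)\big),&\bar u&=u-\lambda(u-z),\\ \tilde u&=\Pi_u\Big(\frac{\rho^+}{1-\lambda}F(\bar u)\Big),&u^+&=u-\lambda(u-\tilde u).\end{aligned} \tag{10}$$

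All four points lie in $\Omega$. Write $s=(1-\lambda)\rho^+/\rho$.

**Lemma 3.1.** Suppose that

$$(\rho^+)^2\|F(u^+)-F(\bar u)\|_*^2\le s\|\tilde u-z\|^2. \tag{11}$$

Then

$$E(u^+,\rho^+)\le sE(u,\rho)+\big[s-(1-\lambda)^2-2s\lambda\mu\rho\big]\psi(\tilde u-u). \tag{12}$$

*Proof.* Let $G=\rho F(u)$, $\bar G=\rho^+F(\bar u)$ and $G^+=\rho^+F(u^+)$. By (6), $\tilde u=\Pi_{u^+}(\bar G)$. Hence (5) gives, for every $v\in\Omega$,

$$\begin{aligned}\phi_{u^+,G^+}(v)-\phi_{u^+,G^+}(\tilde u)&=\phi_{u^+,\bar G}(v)-\phi_{u^+,\bar G}(\tilde u)+(G^+-\bar G)^\top(\tilde u-v)\\&\le-\tfrac12\|v-\tilde u\|^2+\|G^+-\bar G\|_*\|v-\tilde u\|\\&\le\tfrac12\|G^+-\bar G\|_*^2.\end{aligned}$$

Maximizing over $v$ and using (11), we obtain

$$E(u^+,\rho^+)\le\phi_{u^+,G^+}(\tilde u)+\tfrac s2\|\tilde u-z\|^2. \tag{13}$$

Since $u^+-u=\lambda(\tilde u-u)$, monotonicity yields

$$F(u^+)^\top(u-\tilde u)\le F(u)^\top(u-\tilde u)-2\lambda\mu\,\psi(\tilde u-u).$$

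Since $u^+-\tilde u=(1-\lambda)(u-\tilde u)$, it follows that

$$\begin{aligned}\phi_{u^+,G^+}(\tilde u)&=s\rho F(u^+)^\top(u-\tilde u)-(1-\lambda)^2\psi(\tilde u-u)\\&\le s\,\phi_{u,G}(\tilde u)+\big[s-(1-\lambda)^2-2s\lambda\mu\rho\big]\psi(\tilde u-u).\end{aligned}$$

Finally, $\phi_{u,G}(\tilde u)\le E(u,\rho)-\frac12\|\tilde u-z\|^2$ by (5). Substituting into (13) proves (12). $\square$

However long the first step is, the factor $\psi(\tilde u-u)$ in (12) is at most $D^2/2$. We therefore choose step-sizes that keep $E$ bounded while $\rho$ grows linearly.

**Lemma 3.2.** Let $\rho>0$ and

$$\lambda=\frac1{1+L\rho},\qquad\rho^+=\rho+\frac1{2L}. \tag{14}$$

If $E(u,\rho)\le\frac32D^2$, then $E(u^+,\rho^+)\le\frac32D^2$.

*Proof.* With $t=2L\rho$ we have

$$\lambda=\frac2{t+2},\qquad s=L\rho^+\lambda=\frac{t+1}{t+2}<1.$$

As $u^+-\bar u=\lambda(\tilde u-z)$, the left side of (11) is at most $s^2\|\tilde u-z\|^2$, so (11) holds. Moreover,

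$$s-(1-\lambda)^2=\frac{3t+2}{(t+2)^2}\le3(1-s).$$

Thus (12) gives $E(u^+,\rho^+)\le sE(u,\rho)+(1-s)\frac32D^2$. $\square$

**Algorithm 3.1** (Two-stage method with prescribed step-sizes).

*Step 0:* Choose any $v\in\Omega$. Set $u^0=\Pi_v(F(v)/L)$ and $k=0$.

*Step 1:* Set $\rho=\dfrac{k+1}{2L}$, $\rho^+=\dfrac{k+2}{2L}$ and $\lambda=\dfrac2{k+3}$.

*Step 2:* Apply (10) to $u=u^k$ and set $u^{k+1}=u^+$. Increase $k$ by one and return to Step 1.

In the Euclidean case this is iteration (4). It does not use $D$.

**Theorem 3.1.** Let $F$ be monotone and $L$-Lipschitz on the compact convex set $\Omega$. Then Algorithm 3.1 satisfies

$$g(u^k)\le\frac{4LD^2}{k+1}\qquad\forall k\ge0,$$

and every cluster point of $\{u^k\}$ solves VI$(F,\Omega)$.

*Proof.* For $w\in\Omega$, the definition of $u^0$ gives $F(v)^\top(u^0-w)\le L\psi(w-v)\le LD^2/2$. Also $(F(u^0)-F(v))^\top(u^0-w)\le LD^2$. Hence $g(u^0)\le\frac32LD^2$.

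Put $\rho_k=(k+1)/(2L)$. By (7), $E(u^0,\rho_0)\le\frac34D^2$. The parameters of Step 1 satisfy (14), so Lemma 3.2 gives $E(u^k,\rho_k)\le\frac32D^2$ for all $k$. Using (7) again, $\rho_kg(u^k)\le2D^2$. The last assertion follows from the continuity of $g$. $\square$

We apply the theorem first to the structured problem of [1], with a bound imposed on the multiplier.

**Corollary 3.1.** Let $X$ be compact and convex with Euclidean diameter $D_X$, let $f$ be monotone and $L_f$-Lipschitz on $X$, and let $S=\{x\in X\mid Ax=b\}$ be nonempty. Fix $Y>0$. Apply the Euclidean Algorithm 3.1 to (3) on $\Omega=X\times\{y\mid\|y\|\le Y\}$, with $L=L_f+\|A\|$. Then

$$\max_{x\in S}f(x^k)^\top(x^k-x)+Y\|Ax^k-b\|\le\varepsilon_k:=\frac{4L(D_X^2+4Y^2)}{k+1}.$$

If VI$(f,S)$ has a solution $x^*$ with a multiplier $y^*$ such that $\|y^*\|\le Y/2$, then also $\|Ax^k-b\|\le2\varepsilon_k/Y$.

*Proof.* For $v=(x,y)$ with $x\in S$,

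$$F(u^k)^\top(u^k-v)=f(x^k)^\top(x^k-x)-y^\top(Ax^k-b).$$

Maximizing over $x$ and $y$ gives the first bound. The second follows from it, because

$$f(x^k)^\top(x^k-x^*)\ge f(x^*)^\top(x^k-x^*)\ge(y^*)^\top(Ax^k-b)\ge-\tfrac Y2\|Ax^k-b\|.\qquad\square$$

**Corollary 3.2.** Let $\Omega$ be the unit simplex in $R^n$, $n\ge2$. Let $F$ be monotone with $\|F(u)-F(v)\|_\infty\le L\|u-v\|_1$. Take $p=1+1/(2\ln n)$ and $\psi(v)=e(\ln n)\|v\|_p^2$. Then Algorithm 3.1 satisfies

$$g(u^k)\le\frac{87L\ln n}{k+1}.$$

*Proof.* For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ [21]. So $\psi$ is $e$-strongly convex in that norm. Since $\|v\|_1^2\le n^{2-2/p}\|v\|_p^2\le e\|v\|_p^2$, it is $1$-strongly convex in $\|\cdot\|_1$. Finally, $D^2\le8e\ln n$ and $32e<87$. $\square$

Next we remove the dependence on $k$. Define the merit function

$$h(u)=\max_{v\in\Omega}\frac{F(u)^\top(u-v)}{\frac32D^2+\psi(v-u)}.$$

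Directly from the definitions,

$$\tfrac32D^2h(u)\le g(u)\le2D^2h(u),\qquad E(u,\rho)\le\tfrac32D^2\iff\rho h(u)\le1. \tag{15}$$

Put $T(u)=u$ if $h(u)=0$. Otherwise let $T(u)$ be the point $u^+$ given by (10) and (14) with $\rho=1/h(u)$. This $\rho$ is the root of the scalar equation $E(u,\rho)=\frac32D^2$. Finding it takes additional projections but no additional values of $F$.

**Theorem 3.2.** Under the assumptions of Theorem 3.1 the following hold.

(a) For every $u\in\Omega$ and $k\ge1$,

$$h(T(u))\le h(u)-\frac{h(u)^2}{2L+h(u)},\qquad g(T^k(u))\le\frac{4LD^2}k.$$

(b) Let $F_0,F_1,\dots$ be monotone and $L$-Lipschitz, with $\|F_{k+1}(u)-F_k(u)\|_*\le\delta$ on $\Omega$. Let $g_k,h_k,T_k$ correspond to $F_k$, and let $u^{k+1}=T_k(u^k)$ with any $u^0\in\Omega$. Then

$$g_k(u^k)\le\frac{4LD^2}k+2D\sqrt{LD\delta}+D\delta\qquad\forall k\ge1.$$

*Proof.* Let $\varphi(t)=2Lt/(2L+t)$. If $h(u)>0$, then (15) and Lemma 3.2 give $h(T(u))\le1/\rho^+=\varphi(h(u))$. This is the first inequality in (a), which is trivial if $h(u)=0$. The second is the case $\delta=0$ of (b).

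For (b), let $r=\|v-u\|\le D$. Then $\frac32D^2+\psi(v-u)\ge\frac32D^2+\frac12r^2\ge2Dr$. Hence $h_{k+1}\le h_k+\eta$ on $\Omega$, where $\eta=\delta/(2D)$. The numbers $t_k=h_k(u^k)$ therefore satisfy

$$t_{k+1}\le\varphi(t_k)+\eta.$$

Put $a=\eta+\sqrt{2L\eta}$. Then $a(a-\eta)\ge2L\eta$, which means $\varphi(a)+\eta\le a$. On $[0,\infty)$ the function $\varphi$ is increasing, subadditive and at most $2L$. Thus $t_1\le a+2L$, and $t_k\le a+2L/k$ implies

$$t_{k+1}\le\varphi(a)+\varphi(2L/k)+\eta\le a+\frac{2L}{k+1}.$$

Multiplying by $2D^2$ and using (15) proves (b). $\square$

The iteration in (b) does not need to know $\delta$. Our last algorithm needs none of $L$, $D$ and $\mu$. Its rule for increasing $\rho$ follows the idea of [18].

**Algorithm 3.2** (Parameter-free two-stage descent method).

*Step 0:* Choose $u^0,v\in\Omega$ with $F(v)\ne F(u^0)$. Set $k=0$ and

$$\beta=\beta_0=\frac{\|v-u^0\|}{\|F(v)-F(u^0)\|_*},\qquad\rho=\rho_0=\frac{\|v-u^0\|}{\|F(v)\|_*+\|F(u^0)\|_*}.$$

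*Step 1:* If $E(u^k,\rho)=0$, stop. Otherwise compute a trial point $u^+$ by (10), with $u=u^k$, $\rho^+=\rho$ and $\lambda=\beta/(\beta+\rho)$.

*Step 2:* If $E(u^+,\rho)\le(1-\lambda/2)E(u^k,\rho)$, accept $u^{k+1}=u^+$, increase $k$ by one and return to Step 1.

*Step 3:* Reject the trial. If (11) holds, double $\rho$; otherwise halve $\beta$. Return to Step 1.

Each trial costs two new function values. Below, a superscript $+$ on a logarithm denotes its positive part.

**Theorem 3.3.** Under the assumptions of Theorem 3.1, let $k_0=\lceil7\ln^+(\|F(u^0)\|_*/(LD))\rceil$. The iterates of Algorithm 3.2 have the following properties.

(a) $g(u^k)\le72LD^2/(k-k_0)$ for $k>k_0$.

(b) If $\mu>0$, then $g(u^k)\le2D\|F(u^0)\|_*\big(1-\frac{\mu}{6L}\big)^{k/2}$.

(c) For every $\varepsilon>0$, at most $1+\log_2(L\beta_0)+\log_2^+\big(3D^2/(\rho_0\varepsilon)\big)$ trials are rejected before the first iterate with $g(u^k)\le\varepsilon$.

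*Proof.* Write $E$ for the current value $E(u^k,\rho)$. Here $s=1-\lambda$. If $\beta\le1/L$, then $L\rho\lambda\le1-\lambda$ and (11) holds. Since $\beta_0\ge1/L$, we always have $\beta>1/(2L)$, and there are at most $1+\log_2(L\beta_0)$ halvings.

If a trial leads to a doubling, then Lemma 3.1 applies and gives

$$(1-\lambda/2)E<(1-\lambda)E+\lambda(1-\lambda)(1-2\mu\rho)\psi(\tilde u-u^k).$$

Hence, just before each doubling,

$$E<D^2\qquad\text{and}\qquad2\mu\rho<1. \tag{16}$$

By (7), the doubled value of $\rho$ is then at most $3D^2/g(u^k)$. This proves (c). It also shows that only finitely many trials are rejected at any iterate.

Initially $E\le\rho_0\|F(u^0)\|_*D\le D^2$. Accepted steps decrease $E$, so (8) and (16) give $E\le4D^2$ throughout. Let $m=\sqrt E/\rho$. By (8), $m$ starts at a value at most $\|F(u^0)\|_*/\sqrt2$ and does not increase at a rejection. An accepted step multiplies it by at most $\sqrt{1-\lambda/2}$. From (9) and $\rho m\le2D$ we get

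$$g(u^k)\le\tfrac94Dm,\qquad\lambda\ge\frac1{1+2L\rho}\ge\frac m{m+4LD}. \tag{17}$$

While $m>4LD$, we have $\lambda\ge\frac12$, and an accepted step multiplies $m$ by at most $\sqrt{3/4}<e^{-1/7}$. So $m\le4LD$ after $k_0$ accepted steps. Each later accepted step either reaches a solution or produces a value $m^+$ with

$$\frac1{m^+}\ge\frac{1+\lambda/4}m\ge\frac1m+\frac1{32LD}.$$

Thus $m\le32LD/(k-k_0)$ at $u^k$, and (17) gives (a).

If $\mu>0$, then $\mu\|v-u^0\|\le\|F(v)-F(u^0)\|_*$. Hence $\mu\le L$ and $\rho_0\le\beta_0\le1/\mu$. By (16), $\rho\le1/\mu$ throughout. Therefore $\lambda\ge\mu/(3L)$, and (17) gives (b). $\square$

## 4 Worst-case examples

This section analyzes two explicit test problems in the Euclidean norm. Consider the general two-stage scheme

$$\begin{aligned}\bar u^k&=u^k-\bar\lambda_k\big(u^k-P_\Omega[u^k-\bar\tau_kF(u^k)]\big),\\u^{k+1}&=P_\Omega\Big[u^k-\lambda_k\big(u^k-P_\Omega[u^k-\tau_kF(\bar u^k)]\big)\Big],\end{aligned} \tag{18}$$

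with nonnegative parameters and $\bar\lambda_k\le1$. The parameters may be chosen in any way, even with full knowledge of $F$. Call $\beta_k=\bar\lambda_k\bar\tau_k$ and $\gamma_k=\lambda_k\tau_k$ the effective steps. When no projection is active, (18) is the extragradient step

$$u^{k+1}=u^k-\gamma_kF\big(u^k-\beta_kF(u^k)\big). \tag{19}$$

Algorithm 3.1 has $\beta_k\le1/L$ and $\gamma_k\le2/L$. The first example shows that, with bounded effective steps, the rate $1/N$ requires first-stage steps of order $N/L$. It is the rotation behind the lower bound of [5].

**Theorem 4.1.** Let $L>0$, $B,C\ge1$ and $N\ge1$, and let $\Omega$ be the unit disc. There are a monotone $L$-Lipschitz mapping $F$ and a point $u^0$ such that every run of (18) with $\beta_k,\gamma_k\le C/L$ and $\bar\tau_k,\tau_k\le B/L$ satisfies

$$g(u^N)\ge\frac L9\min\Big\{\frac1B,\frac1{C\sqrt N}\Big\}.$$

*Proof.* Identify $R^2$ with $\mathbb C$. Take $u^0=\frac12$ and $F(u)=i\omega u$, where $\omega=\frac L4\min\{1/B,1/(C\sqrt N)\}$. Then $g(u)=\omega|u|$.

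If $|u^k|\le0.52$, every point projected in (18) has modulus at most $0.52(1+\frac14+\frac1{16})<1$. So (19) applies and

$$u^{k+1}=(1-\beta_k\gamma_k\omega^2-i\gamma_k\omega)u^k.$$

The modulus of this factor lies between $1-1/(16N)$ and $1+1/(32N)$. By induction, $15/32\le|u^k|\le\frac12e^{1/32}<0.52$ for all $k\le N$. Hence $g(u^N)\ge15\omega/32$, which gives the claim. $\square$

**Remark 4.1.** The example also applies to the algorithm of [1], taken without linear constraints and with $L=1$. In the notation of that paper, $\beta_k\le M$. While the projections are inactive, its direction is $\beta_kF(u^k-\beta_kF(u^k))$, and its formulas (13) and (14) give $\rho_k\le1$ and $\lambda_k\le1/(1-\delta)$ on this example. The same induction therefore works with $B=C=4M/(1-\delta)$. So the worst-case gap of that algorithm is at least of order $N^{-1/2}$.

On the whole space the two stages merge into one. The next theorem shows that long predictor steps, which accelerate bilinear problems [14], cannot take the place of the boundary for nonlinear problems.

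**Theorem 4.2.** Let $L>0$, $C\ge1$ and $N\ge2$. There are $n=O(\log^2N)$, a monotone $L$-Lipschitz mapping $F$ on $R^n$ with unique zero $0$, and $u^0\ne0$, such that every run of (19) with $\beta_k\ge0$ and $0\le\gamma_k\le C/L$ satisfies

$$\|F(u^N)\|\ge\frac{L\|u^0\|}{350\,C\sqrt N\,(3+\log_2N)^{5/2}}.$$

*Proof.* It suffices to treat $L=C=1$ and then multiply $F$ by $L/C$. Put

$$J=\lceil\log_2N\rceil,\qquad q=J+2,\qquad I=4q^2,\qquad a=\frac1{28NJ}.$$

On $R^J\times\mathbb C^I$ define $F$ coordinatewise by

$$t_j\mapsto\min\{t_j,2^{-j}t_j\}\quad(1\le j\le J),\qquad\zeta_l\mapsto i\omega_l\zeta_l,\quad\omega_l=\sqrt{al/I}\quad(1\le l\le I).$$

This mapping is monotone and $1$-Lipschitz, and it vanishes only at $0$. Let all coordinates of $u^0$ equal $1$, so that $\|u^0\|\le\sqrt5\,q$. We shall prove

$$\|F(u^N)\|\ge\frac{\sqrt{a/I}}{2e^2}. \tag{20}$$

This suffices, because $4e^2\sqrt{140}<350$ and $J\le q\le3+\log_2N$. We may assume $\|F(u^N)\|\le1$. Write $p_k=\beta_k\gamma_k$ for $0\le k<N$.

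*The real coordinates limit the products $p_k$.* Step $k$ multiplies a positive $t_j$ by

$$\max\big\{1-\gamma_k2^{-j}(1-\beta_k2^{-j}),\ 1+\gamma_k(\beta_k2^{-j}-1)\big\}.$$

This factor is always at least $1-2^{-j}\ge\exp(-2^{1-j})$, so $t_j$ stays positive. It is at least $1+p_k2^{-j-1}$ if $\beta_k\ge2^{j+1}$. The final value of $t_j$ is at most $2^j$, and therefore

$$\sum_{k:\ \beta_k\ge2^{j+1}}\ln(1+p_k2^{-j-1})\le J+2^{1-j}N. \tag{21}$$

Call $k$ *large* if $p_k>2^{J+2}$, and *small* otherwise. Since $\beta_k\ge p_k$, every large index contributes more than $1$ to (21) with $j=J$. So there are at most $q$ large indices.

The indices with $\beta_k<4$ contribute at most $4N$ to $\sum p_k$. Assign every other small index to the largest $j\le J$ with $\beta_k\ge2^{j+1}$. Then $p_k2^{-j-1}\le2$. Since $\ln(1+x)\ge x/2$ on $[0,2]$, inequality (21) shows that the products assigned to $j$ sum to at most $4J2^j+8N$. Using $2^J\le2N$, we get

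$$\sum_{k\text{ small}}p_k\le4N+24NJ\le1/a.$$

Each small index has $p_ka\le8/28<1/2$. Hence

$$\prod_{k\text{ small}}(1-p_kx)\ge e^{-2}\qquad(0\le x\le a). \tag{22}$$

*One complex coordinate remains large.* Let $Q(x)=\prod_{k\text{ large}}(1-p_kx)$ and $H=\max_{[0,a]}|Q|\ge Q(0)=1$. Since $\deg Q\le q$, Markov's inequality for polynomials gives $|Q'|\le2q^2H/a$ on $[0,a]$. Every point of $[0,a]$ lies within $a/I$ of some $\omega_l^2$. So for some $l$,

$$|Q(\omega_l^2)|\ge H(1-2q^2/I)\ge\tfrac12.$$

Step $k$ multiplies $\zeta_l$ by $1-p_k\omega_l^2-i\gamma_k\omega_l$, whose modulus is at least $|1-p_k\omega_l^2|$. By (22), the final value of $|\zeta_l|$ is at least $1/(2e^2)$. As $\omega_l\ge\sqrt{a/I}$, this proves (20). $\square$

Theorem 4.2 does not settle the case in which the corrector steps on $R^n$ are also unrestricted.
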